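# Echo States of Sparse Random Recurrent Networks up to the Critical Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the echo state property for large random recurrent networks in which every neuron has a fixed number $d$ of connections. The weights are i.i.d., centred and bounded by $s$, and the gain is $\rho=(d\,\mathbb Ew^2)^{1/2}$. If $\max\{\rho,s\}<1$, then with high probability the network forgets its initial state exponentially fast, simultaneously for all initial states and all input sequences in a compact set. The recurrent matrix may have norm well above one. For sign weights, and for uniform weights with $d\ge3$, the condition is simply $\rho<1$. We 1) formulate the problem for convergent dynamical systems, 2) derive a PAC-Bayes inequality whose data points are the neurons, 3) use it to prove the stability theorem, and 4) show that for these weights $\rho=1$ is the exact threshold for forgetting in a time independent of the width.

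## 1 Introduction

An echo state network is a recurrent neural network (RNN) whose recurrent part, the reservoir, is drawn at random and never trained. Learning a readout makes sense only if the reservoir state is determined by the past inputs. This is the echo state property (ESP) of Jaeger (2001).

**Contribution.** We prove the ESP, up to the critical gain, for reservoirs whose degree stays bounded as the width grows. The result is global: the initial states and inputs may be chosen after the network has been drawn. The fixed degree may be as small as two, so no central limit effect is available.

Our view of stability follows the work of Eringis et al. (2023). They treat an RNN as a convergent system, separate its transient from its steady state, and control generalisation by a change of measure. Stability is an assumption there. We prove stability by a counting inequality that can also be written as a change of measure, with neurons in the role of data and trajectories in the role of hypotheses.

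**Motivation.** Practitioners scale a random reservoir to spectral radius slightly below one, and Jaeger (2002) conjectured that this gives echo states in large random networks. The reservoirs actually used are sparse: Lukoševičius (2012) recommends about ten connections per neuron, whatever the width. To our knowledge, no global guarantee near the critical gain was known in this regime.

**Deterministic conditions.** The ESP holds if the recurrent matrix has operator norm below one (Jaeger 2001). Buehner and Young (2006) and Yildiz, Jaeger and Kiebel (2012) refine this by diagonal rescaling. The latter also show that spectral radius below one is not sufficient for general matrices.

**Random reservoirs.** Zhang, Miller and Wang (2012) prove contraction with high probability for a fixed pair of states. Wainrib and Galtier (2016) point out that this does not give the ESP, which concerns all pairs at once. Their own criterion, like that of Massar and Massar (2013), is a local mean-field condition for growing degree. At bounded degree, the annealed approximation (Derrida and Pomeau 1986; Bertschinger and Natschläger 2004) treats the neighbours of a neuron as independent. Gaussian comparison methods for dynamics (Panahi 2026) require a dense Gaussian matrix.

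**Entropy methods on sparse graphs.** Our counting inequality is a directed version of those of Bowen (2010) and Backhausz and Szegedy (2018). Backhausz and Szegedy (2019) applied such inequalities to noisy copies of eigenvectors. The pigeonhole step resembles correlation rounding (Raghavendra and Tan 2012). For localised vectors we borrow tangle-freeness (Bordenave 2020), the peeling of long paths (Nešetřil and Ossona de Mendez 2012) and the path splitting of Haagerup (1979). Thresholds of the form $\max\{\rho,s\}$ occur for eigenvalues in Bordenave, Coste and Nadakuditi (2023). The new step is to show that an arbitrary nonlinear trajectory becomes predictable from its own future, and that this forces independence between neighbours.

**Outline.** Section 2 states the problem and the proof strategy. Sections 3 and 4 give definitions and assumptions, Section 5 the results, and Section 6 an example. All proofs are in the Appendix.

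**Notation.** For $x\in\mathbb R^n$, $\|x\|^2=n^{-1}\sum_ix(i)^2$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $H$ for entropy and $\mathrm{KL}$ for relative entropy. "W.h.p." means with probability tending to one as $n\to\infty$.

## 2 Problem Formulation and PAC-Bayes Setting

Neuron $i\in[n]$ listens to the neurons $\pi_1(i),\dots,\pi_d(i)$. The state $x_t\in[-1,1]^n$ evolves by

$$x_{t+1}(i)=\varphi\Big(\sum_{j=1}^dw_{ij}\,x_t(\pi_j(i))+B_i\cdot u_t+b_i\Big).\tag{1}$$

In vector form, $x_{t+1}=\varphi(Wx_t+Bu_t+b)$. We ask whether any two trajectories driven by the same input merge.

**Theorem 2.1 (Informal theorem).** *A large sparse random reservoir with gain below one, and with all weights bounded away from one in modulus, has the ESP for all inputs w.h.p.*

**Remark 2.1 (The difficulty).** If the difference $\Delta$ of two states were independent of $W$, then $\|W\Delta\|\approx\rho\|\Delta\|$. But $\Delta$ may depend on $W$ arbitrarily, and one step can expand it by $\|W\|_{\rm op}>1$.

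**Proof strategy.** The Donsker–Varadhan inequality says that for any distribution $q$ on a finite set and any function $\Phi$,

$$H(q)+\mathbb E_q\Phi\le\log\sum_ye^{\Phi(y)}.\tag{2}$$

We take as posterior $q$ a noisy copy of a trajectory. The resulting inequality bounds the dependence among a neuron's neighbours by the cost of predicting its state from theirs. There are then three steps.

1. Essentially only the initial state has to be paid for, so the total dependence over a long time is bounded. On some block of time it barely increases. There the state is predictable from the future.
2. Using this prediction removes the initial cost. Neighbours are therefore nearly independent, and differences contract by $\rho$. This gives forgetting up to a small error.
3. The remaining difference solves a linear system connected in series with the steady state. Its spread-out part is handled by (2) again, and its localised part by the sparsity of small subgraphs.

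## 3 Class of Dynamical Systems

**Definition 3.1.** System (1) has the *ESP* if every input $(u_t)_{t\in\mathbb Z}$ admits exactly one trajectory $(x^u_t)_{t\in\mathbb Z}$, its *steady state*. It is *$(C,\tau)$-convergent* if any two trajectories with a common input satisfy

$$\|x_t-x_t'\|\le C\tau^t\|x_0-x_0'\|\qquad\text{for all }t\ge0.\tag{3}$$

Its *washout time* $T_n(\varepsilon)$ is the least $T$ such that $\|x_T-x_T'\|\le\varepsilon$ for all such pairs.

**Lemma 3.1.** *A $(C,\tau)$-convergent system (1) with $\tau<1$ has the ESP, and*

$$\|x^u_t-x_t^{u'}\|\le C\sum_{k\ge1}\tau^{k-1}\|B(u_{t-k}-u'_{t-k})\|.$$

Such a system is uniformly exponentially convergent in the sense of Pavlov and van de Wouw (2012). With a Lipschitz readout, it belongs to the class $\mathcal S$ of Eringis et al. (2023).

## 4 Assumptions on Reservoir and Inputs

**Assumption 4.1 (Graph).** The degree $d\ge2$ is fixed, and $\pi_1,\dots,\pi_d$ are independent uniform permutations of $[n]$.

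**Assumption 4.2 (Weights).** The $w_{ij}$ are i.i.d. copies of a variable $w$ with $\mathbb Ew=0$ and $|w|\le s$, where $s>0$. The pairs $(B_i,b_i)$ are i.i.d. and bounded. These two families and the graph are independent, and the two laws do not depend on $n$. We set

$$\rho=(d\,\mathbb Ew^2)^{1/2},\qquad\mu=\max\{\rho,s\}.$$

The law of $w$ may have an atom at zero, so reservoirs with binomial degrees are included.

**Assumption 4.3 (Inputs and activation).** Inputs take values in a fixed compact subset $U$ of a Euclidean space. The function $\varphi:\mathbb R\to[-1,1]$ is $C^2$, with $|\varphi'|\le1$ and $\varphi''$ bounded.

## 5 Results

**Theorem 5.1.** *Under Assumptions 4.1–4.3, let $\mu<1$.*

*(a) For every $\tau\in(\mu,1)$ and $\gamma>0$, the reservoir is w.h.p. $(n^\gamma,\tau)$-convergent. In particular, it has the ESP. If $|w|=s$ almost surely, then $n^\gamma$ can be replaced by a constant independent of $n$.*

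*(b) For every $\varepsilon>0$ there is $T$, independent of $n$, such that $T_n(\varepsilon)\le T$ w.h.p.*

Neither of the conditions $\rho<1$ and $s<1$ can be dropped in general.

**Proposition 5.1.** *Let $\varphi=\tanh$, $b=0$ and $0\in U$.*

*(a) If $\rho>1$ and $\mathbb Ew^4<d(\mathbb Ew^2)^2$, then $T_n(\varepsilon)\to\infty$ in probability for some $\varepsilon>0$.*

*(b) If $\mathbb P(w>1)>0$ and $\mathbb P(w=0)>0$, the ESP fails with probability bounded away from zero, whatever the value of $\rho$.*

**Corollary 5.1.** *Let $\varphi=\tanh$, $b=0$ and $0\in U$. Let $w$ be uniform on $\{\pm s\}$ with $d\ge2$, or uniform on $[-s,s]$ with $d\ge3$. For $\rho<1$, the ESP holds w.h.p. and all washout times are bounded in $n$. For $\rho>1$, some washout time diverges.*

**Discussion on the threshold.** Proposition 5.1(b) is an effect of sparsity: one strong loop destroys the ESP even at small gain.

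**The role of the spectral radius.** Linearising (3) at zero shows that the spectral radius of $W$ is at most $\mu+o(1)$. When $s\le\rho$ it is expected to converge to $\rho$, but we do not prove the matching lower bound. Our theorem therefore concerns scaling by the variance of the weights, rather than by a computed eigenvalue. Likewise, for $\rho>1$ we prove divergence of the washout time, not failure of the ESP itself.

## 6 Illustrative Example

Take $d=10$ and weights uniform on $[-s,s]$, so that $\rho=s\sqrt{10/3}$. W.h.p., the row–column graph of $W$ contains a ball of the $10$-regular tree, of any fixed radius, whose weights are all close to $s$ in modulus. Signs do not affect the norm of a weighted tree. Hence $\|W\|_{\rm op}\ge2s\sqrt{d-1}-o(1)=6s-o(1)$.

The norm condition therefore covers only $\rho<0.31$. At $\rho=0.95$ the norm exceeds $3.1$, yet Theorem 5.1 gives the ESP with any rate $\tau>0.95$.

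## 7 Conclusion

Bounded-degree random reservoirs have echo states up to the gain predicted by the annealed approximation, provided that no single weight can sustain a loop. Our proof uses compactness and gives no rate for the failure probability. Such a rate, the lower bound on the spectral radius, and extensions to leaky units and unbounded degrees are not obtained here.

## A Appendix

Lemmas A.1–A.3 control localised vectors. Lemma A.4 is the PAC-Bayes inequality. It yields Proposition A.1 (nonlinear forgetting) and Proposition A.2 (linear decay). Theorem 5.1 combines these propositions with Lemma A.3.

Except in the proof of Proposition 5.1, we fix $\mu<\lambda<\tau<1$. Constants $C$ in Sections A.1–A.3 depend only on $d,\mu,\lambda,\tau,\varphi$.

### A.1 Lemmas on the graph

The graph has an edge $\pi_j(i)\to i$ of weight $w_{ij}$ for each pair $(i,j)$. Cycles are undirected, and loops and double edges count as cycles.

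The weight of a directed walk is the product of its edge weights. Let $\mathrm{In}_k(i)$ and $\mathrm{Out}_k(i)$ be the sums of the squared weights of the length-$k$ directed walks that end and start at $i$, respectively. Define $(Ax)(i)=\sum_j|w_{ij}|x(\pi_j(i))$.

**Lemma A.1.** *Put $C_d=2d+4$. The following hold w.h.p.*

*(i) For every vertex, the edges reachable within $\log n/(5\log2d)$ undirected steps contain at most one cycle. For fixed $r$, only $o(n)$ vertices have a cycle within $r$ steps.*

*(ii) Every nonempty $V\subsetneq[n]$ spans at most $|V|\big(1+C_d/\log(n/|V|)\big)$ edges.*

*Proof.* (i) Exploring $r$ steps reveals at most $N=(2d)^{r+1}$ edges. Each hits an already seen vertex with conditional probability at most $3N/n$. So one cycle has probability at most $3N^2/n$, and two have probability at most $9N^4/n^2$. Apply Markov's inequality and a union bound.

(ii) Let $j\ge1$ be the least integer exceeding $C_dv/\log(n/v)$. The expected number of $v$-sets spanning at least $v+j$ edges is at most

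$$\binom nv2^{dv}(v/n)^{v+j}\le(e2^d)^v(v/n)^j\le e^{-v}(v/n)^{1/2}.$$

The sum over $v$ tends to zero. ∎

**Lemma A.2.** *Fix the permutations, and suppose that the walks counted by $\mathrm{In}_k(i)$ together contain at most one cycle. For every integer $p\ge1$,*

$$\|\mathrm{In}_k(i)\|_p\le4p^2(k+1)^5\mu^{2k}.$$

*The same holds for $\mathrm{Out}_k(i)$.*

*Proof.* Expand the $p$-th power. A $p$-tuple of walks using $N$ distinct edges contributes at most

$$(\rho^2/d)^Ns^{2(pk-N)}\le d^{-N}\mu^{2pk}.$$

Trace the walks backwards from $i$, one after another. Call a step *old* if its edge has already been used, and *new* otherwise. An old step can follow a new one only if the new one closed a cycle, which happens at most once. So each walk has four possibly empty segments: old, new, old, new.

There are at most $(k+1)^3$ choices of segment lengths. An old segment has at most $pk+1$ possible endpoints. It has at most two routes of given length to each, since there is at most one cycle. A new segment of length $a$ has at most $d^a$ routes, each carrying a factor $d^{-a}$. Thus the sum of $d^{-N}$ over all tuples is at most $[4(k+1)^3(pk+1)^2]^p$. Reversing the edges gives the claim for $\mathrm{Out}_k$. ∎

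**Lemma A.3 (Small sets).** *Let $0<c\le c_0:=\min\{1/(5\log2d),1/(7C_d)\}$, and let $h_0$ be a large enough integer. With probability at least $1-2e^{-h_0}-o(1)$, the following holds for every integer $h\in[h_0,\log n]$, with $L=\lfloor ch\rfloor$. There is a set $\mathcal B_h$ of size at most $e^{-3h}n$ such that*

$$\|\mathbf 1_SA^L\|_{\rm op}\le\lambda^L\qquad\text{whenever }S\cap\mathcal B_h=\emptyset\text{ and }|S|\le e^{-2h}n.$$

*Here $\mathbf 1_S$ is the coordinate projection. If $|w|=s$, this holds w.h.p. with $\mathcal B_h=\emptyset$.*

*Proof.* Condition on permutations satisfying Lemma A.1.

*Bad vertices.* Put $\Lambda=(\lambda/\mu)^{L/4}$. Call $i$ bad if $\mathrm{In}_k(i)$ or $\mathrm{Out}_k(i)$ exceeds $\Lambda\mu^{2k}$ for some $k\le L$. Use Lemma A.2 with a fixed $p$ satisfying $(\lambda/\mu)^{pc/4}\ge e^6$. For large $h_0$, each vertex is bad with probability at most $e^{-5h}$.

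Let $\mathcal B_h$ consist of the vertices reachable from a bad vertex in at most $L$ directed steps. Since $d^{L+1}\le e^h$, we have $\mathbb E|\mathcal B_h|\le e^{-4h}n$. Markov's inequality gives the stated probability. If $|w|=s$, then $\mathrm{In}_k=\mathrm{Out}_k=\rho^{2k}$, and no vertex is bad.

Now fix $S$, and let $V$ be the set of vertices that reach $S$ in at most $L$ steps. It has no bad vertex, and $|V|\le e^{-h}n$. Each $V'\subseteq V$ therefore spans at most $(1+C_d/h)|V'|$ edges.

*Peeling.* We delete the vertices of $V$ in stages. Each vertex will *own* at most one edge, and the edges without an owner will be called *cut*. There are three moves, with degrees taken in the remaining graph.

1. Delete a vertex of degree at most one. It owns its remaining edge, if any.
2. Delete a component that is a cycle. Each vertex owns the next ed around it.
3. Take a path of $2L+1$ edges whose $2L$ interior vertices have degree two (its two ends may coincide). Cut the middle edge. Each interior vertex owns its edge leading away from the middle. Delete the interior vertices.

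Some move is always available. Indeed, consider a component of minimum degree at least two that is not a cycle, with $v$ vertices and $v+\chi$ edges. Suppressing its vertices of degree two leaves at most $2\chi$ vertices and $3\chi$ edges. One of these edges represents a path of length at least $v/(3\chi)\ge h/(3C_d)\ge2L+1$.

*Structure of walks.* Call an owned edge *up* if its tail owns it, and *down* otherwise. A directed walk cannot take a down edge and then an up edge, since both would have the same owner.

A walk of length $L$ also uses cut edges at most once. Otherwise, between two consecutive uses it goes up and then down, in fewer than $L$ steps in total. The turning vertex is then an interior vertex of the first cut edge's path, on the side of that edge's head. It is also an interior vertex of the second cut edge's path, on the side of that edge's tail. Different paths have disjoint interiors, and the two sides of one path are disjoint. This is a contradiction.

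*Norms.* Split $A$, restricted to $V$, as $A_\uparrow+A_\downarrow+A_{\rm cut}$. At most one up-walk of length $k$ starts at each vertex. So each column of $A_\uparrow^k$ has at most one nonzero entry, and

$$\|A_\uparrow^k\|_{\rm op}^2\le\max_{i\in V}\mathrm{In}_k(i)\le\Lambda\mu^{2k}.$$

The same bound holds for $A_\downarrow^k$, using rows and $\mathrm{Out}_k$. Cut edges are vertex-disjoint, so $\|A_{\rm cut}\|_{\rm op}\le\mu$.

Every walk has the form up–down or up–down–cut–up–down. Summing over the segment lengths gives

$$\|\mathbf 1_SA^L\|_{\rm op}\le2(L+1)^3\Lambda^2\mu^L\le\lambda^L.\qquad∎$$

### A.2 A PAC-Bayes inequality on the tree

**Counting.** Call $\theta_i=(w_{i1},\dots,w_{id},B_i,b_i)$ the *mark* of neuron $i$, and let $\nu$ be its law. Fix nested finite partitions of the mark space, with $\nu$-null cell boundaries and diameters tending to zero. Let $[\theta]_r$ be the cell of $\theta$ in the $r$-th partition, and $\nu_r$ its law. Null cells are ignored.

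Let $\mathcal A$ be a finite alphabet. For $y\in\mathcal A^n$, let $p_y$ be the empirical law of

$$\big(y(i),[\theta_i]_r,y(\pi_1(i)),\dots,y(\pi_d(i))\big),\qquad i\in[n].$$

For a law $p$ of $(y_0,\vartheta,y_1,\dots,y_d)$ whose $y$-marginals all equal $p_0$, put

$$\begin{aligned}F(p)&=H(y_0\mid\vartheta,y_1,\dots,y_d)-\mathrm{KL}\big(\mathrm{law}(\vartheta,y_1,\dots,y_d)\,\|\,\nu_r\otimes p_0^{\otimes d}\big)\\&=H(p)+\mathbb E_p\log\nu_r(\vartheta)-dH(p_0).\end{aligned}$$

At most $e^{nH(p)}$ arrays have empirical law $p$. For each such array, the marks match it with probability $\exp(n\mathbb E_p\log\nu_r)$. Each permutation produces the prescribed rearrangement of $y$ with probability at most $(n+1)^{|\mathcal A|}e^{-nH(p_0)}$. There are polynomially many empirical laws, so $\mathbb E\sum_ye^{-nF(p_y)}$ is polynomial in $n$. Hence, w.h.p.,

$$\sum_{y\in\mathcal A^n}e^{-nF(p_y)}\le e^{\sqrt n}.\tag{4}$$

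**Limit processes.** Let $\mathbb T$ be the tree of finite words over $[d]$, with root $o$. The children of $v$ are $v1,\dots,vd$. For a field $f$ on $\mathbb T$, write $f^v=(f(vv'))_{v'\in\mathbb T}$. Define $\iota_i:\mathbb T\to[n]$ by $\iota_i(o)=i$ and $\iota_i(vj)=\pi_j(\iota_i(v))$.

A deterministic sequence of marked graphs with $n\to\infty$ is *typical* if:

- for each $r$, only $o(n)$ vertices have a cycle within $r$ steps;
- for uniform $i$, the field $\theta\circ\iota_i$ converges in law to i.i.d. marks;
- for each $r$ and $\mathcal A$, (4) holds eventually.

These are countably many requirements, each met w.h.p. to any given tolerance. For the second, use Lemma A.1(i) and the fact that each bounded neighbourhood meets boundedly many others. A diagonal argument therefore selects a typical sequence inside any events whose probabilities do not tend to zero.

Along a typical sequence, take arbitrary functions $X^{(n)}:[n]\to\mathbb R^{\mathbb N}$. A *limit process* $(\theta,X)$ is a subsequential weak limit of $(\theta,X^{(n)})\circ\iota_i$, with $i$ uniform. Because the $\pi_j$ are permutations, $(\theta^v,X^v)$ has the same law for every $v$.

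**Codes.** For $0<\sigma\le R$ and $|m|\le R$, let $q_{R,\sigma}(m)$ be the law of the average of $N=\lceil R^2/\sigma^2\rceil$ independent $\pm R$ variables of mean $m$. It has $N+1$ possible values, mean $m$ and variance at most $\sigma^2$. Bounding binary relative entropy by $\chi^2$ gives, for $|\hat m|\le R/2$,

$$\mathrm{KL}\big(q_{R,\sigma}(m)\,\|\,q_{R,\sigma}(\hat m)\big)\le\frac{N(m-\hat m)^2}{R^2-\hat m^2}\le\frac{3(m-\hat m)^2}{\sigma^2}.\tag{5}$$

A *code* $Y=(y_k)_k$ is generated in finitely many stages. Stage $k$ draws the label $y_k(v)$ from $q_k(m_k(v))$, where $q_k=q_{R_k,\sigma_k}$, using fresh randomness at each $v$. The mean $m_k(v)$ is a fixed continuous function of finitely many coordinates of $(\theta^v,X^v)$ and of the earlier labels at the children of $v$.

Let $P_Y$ be the law of $(\theta,Y)$. We measure dependence between branches by

$$K_L(Y)=\mathrm{KL}\Big(\mathrm{law}\big((\theta_v)_{|v|<L},(\theta^v,Y^v)_{|v|=L}\big)\,\Big\|\,\bigotimes_{|v|<L}\nu\otimes\bigotimes_{|v|=L}P_Y\Big).$$

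By data processing, discarding stages cannot increase $K_L$. Moreover $K_{L+1}\le K_1+dK_L$. To see this, split $K_{L+1}$ into the divergence from the product of the laws of the root mark and the $d$ branches, which is at most $K_1$, and the divergences of those $d$ laws. Thus

$$K_L(Y)\le d^LK_1(Y).\tag{6}$$

**Lemma A.4.** *Let $Y$ be a code on a limit process. Let $\mathcal H$ be generated by all marks and all labels at vertices other than $o$. For any $\mathcal H$-measurable distributions $Q_k$,*

$$K_1(Y)\le\sum_k\mathbb E\,\mathrm{KL}\big(q_k(m_k(o))\,\|\,Q_k\big).$$

We call the $k$-th term the *cost* of stage $k$. The prediction $Q_k$ may use labels from later stages, a freedom that Proposition A.1 relies on.

*Proof.* Run the same code on the finite graphs. Almost all neighbourhoods are trees, and label probabilities are bounded continuous functions of $(\theta,X)$. Also, the labels near a vertex are independent of those near all but boundedly many other vertices. Hence the empirical law of labelled neighbourhoods converges in probability to its law on $\mathbb T$.

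By the chain rule over stages, the entropy of the whole labelling is $n(\bar H+o(1))$, where

$$\bar H=\sum_k\mathbb EH\big(q_k(m_k(o))\big).$$

Give each neuron an enlarged label, consisting of $([\theta]_r,Y)$ on its first $r$ generations and on itself. The graph is fixed, so the entropy of the labelling does not change. Apply (2) to the enlarged labelling with $\Phi(y)=-nF(p_y)$. By (4) and the continuity of $F$, we get $\bar H\le F(p^{(r)})$, where $p^{(r)}$ is the limiting law.

The root's enlarged label is determined by $Y(o)$, $[\theta_o]_r$ and the children's enlarged labels. So, as $r\to\infty$, the entropy term of $F(p^{(r)})$ decreases to $H(Y(o)\mid\mathcal H)$, while the divergence term increases to $K_1(Y)$. Therefore

$$K_1(Y)\le H(Y(o)\mid\mathcal H)-\bar H\le\sum_k\mathbb E\big[-\log Q_k(y_k(o))\big]-\bar H.$$

Labels below the root do not use the root's randomness. Given $X$ and $\mathcal H$, the label $y_k(o)$ therefore has law $q_k(m_k(o))$, and the right side equals the sum of the costs. ∎

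### A.3 Steady states on the tree

Fix an input sequence and write

$$f_t(v;y)=\varphi\Big(\sum_jw_{vj}y(vj)+B_v\cdot u_t+b_v\Big).$$

A *trajectory* in a limit process is a family of $[-1,1]$-valued coordinates of $X$ satisfying $x_{t+1}(v)=f_t(v;x_t)$. The quantities $\mathrm{In}_k(v)$ are defined on $\mathbb T$ as before. They obey Lemma A.2 and have mean $\rho^{2k}$.

**Lemma A.5 (Runs).** *Let $x$ be a trajectory, let $\sigma\le1$, and put $\sigma_k=\sigma\lambda^k$. For every starting time $t$ and length $\ell$, there is a code $y_0,\dots,y_{\ell-1}$ with $q_k=q_{3,\sigma_k}$ and $m_0=x_t$ such that:*

*(i) $\|y_k(o)-x_{t+k}(o)\|_2\le C\sigma_k$;*

*(ii) stages $1,\dots,\ell-1$ admit predictions of total cost at most $C\sigma^2$;*

*(iii) $\|f_{t+\ell-1}(o;y_{\ell-1})-x_{t+\ell}(o)\|_2\le C\sigma\lambda^\ell$.*

We call this code a *run with noise $\sigma$*.

*Proof.* For $k\ge1$ set

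$$\hat m_k(v)=f_{t+k-1}(v;y_{k-1}),\qquad m_k(v)=\hat m_k(v)+x_{t+k}(v)-\mathbb E[\hat m_k(v)\mid\theta,X].$$

The conditional expectation is a finite sum over label patterns, so $m_k$ is a continuous local function. Also $|\hat m_k|\le1$, $|m_k|\le3$ and $\mathbb E[y_k(v)\mid\theta,X]=x_{t+k}(v)$.

Let $V_k(v)=\operatorname{Var}(y_k(v)\mid\theta,X)$. Different branches are conditionally independent. The argument of $\varphi$ in $\hat m_k(v)$ therefore has conditional variance

$$S_k(v)=\sum_jw_{vj}^2V_{k-1}(vj),$$

and $\varphi$ maps its conditional mean to $x_{t+k}(v)$. Since $\varphi$ is 1-Lipschitz, $V_k\le\sigma_k^2+S_k$. Iterating gives

$$\max\{V_k(v),S_k(v)\}\le\sum_{a=0}^k\sigma_{k-a}^2\mathrm{In}_a(v).$$

By Lemma A.2 and $\mu<\lambda$, the right side has $L^2$ norm at most $C\sigma_k^2$. This proves (i), and the same bound for $S_\ell$ proves (iii).

Taylor's theorem gives $|m_k-\hat m_k|\le\frac12\sup|\varphi''|\,S_k$. By (5), the prediction $Q_k=q_k(\hat m_k(o))$ costs at most $C\sigma_k^2$. Summing proves (ii). ∎

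**Proposition A.1.** *For every $\varepsilon>0$ there is $T$ with the following property. Any two trajectories on $[0,T]$ in a limit process, with a common input, satisfy $\|x_T(o)-x_T'(o)\|_2\le\varepsilon$.*

*Proof.* Let $\delta\in(0,1)$, and choose $L\ge1$ with $\mu^L\le\delta$. For $\sigma\le\delta d^{-L}$, put

$$N=\lceil9/\sigma^2\rceil,\qquad M=\big\lceil d^L\delta^{-4}(2\log(N+1)+1)\big\rceil.$$

Let $C_1$ be a sufficiently large constant, determined by Lemma A.5. As $M=O(\log(1/\sigma))$, we can choose first $\sigma$ and then $\ell>L$ so that

$$C_1(M+1)(\sigma^2+\lambda^{2\ell})\le\delta,\qquad\lambda^{\ell-L}\le\sigma.\tag{7}$$

Set $T=(M+1)\ell$. For $0\le a\le M$, let block $Y_a$ consist of two runs, one for $x$ and one for $x'$. Both start at time $a\ell$ and have length $\ell$ and noise $\sigma$. All runs use independent randomness. Write $Y_{\ge a}=(Y_a,\dots,Y_M)$.

*Step 1: some block adds little dependence.* Predict the initial stages of block $0$ uniformly, at total cost at most $2\log(N+1)$. Predict those of each later block from the end of the preceding block. By Lemma A.5(iii) and (5), this costs at most $C\lambda^{2\ell}$ per block. The other stages cost at most $C\sigma^2$ per block.

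Lemma A.4 and (7) give $K_1(Y_{\ge0})\le2\log(N+1)+1$, so $K_L(Y_{\ge0})\le M\delta^4$ by (6). The sequence $K_L(Y_{\ge a})$ is nonnegative and nonincreasing. Hence some $a<M$ satisfies

$$K_L(Y_{\ge a})-K_L(Y_{\ge a+1})\le\delta^4.\tag{8}$$

*Step 2: the future predicts the present.* Let $\mathcal G$ be generated by all marks and by $(Y_{\ge a+1}^v)_{|v|=L}$. By the chain rule, the left side of (8) is the expected divergence between the conditional law of $(Y_a^v)_{|v|=L}$ given $\mathcal G$ and the $\mathcal G$-measurable product law

$$\Pi=\bigotimes_{|v|=L}\mathrm{law}\big(Y_a^v\mid\theta^v,Y_{\ge a+1}^v\big).$$

By Pinsker's inequality, their expected total variation distance is at most $\delta^2$.

Let $z$ be the initial label of the run for $x$ in block $a$. Let $\Psi(z)\in[-1,1]$ be the root value obtained by applying $L$ noiseless updates to $(z(v))_{|v|=L}$, starting at time $a\ell$. Its Lipschitz constant in $z(v)$ is at most the modulus of the weight of the path from $v$ to $o$. Therefore

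$$\|\Psi(z)-x_{a\ell+L}(o)\|_2\le d^L\sigma\le\delta.$$

Under $\Pi$, the Efron–Stein inequality bounds the variance of $\Psi(z)$ by $9\,\mathrm{In}_L(o)$. Let $\hat x\in[-1,1]$ be its mean under $\Pi$. Returning to the true law, we get

$$\mathbb E(\Psi(z)-\hat x)^2\le9\rho^{2L}+4\delta^2\le13\delta^2.$$

Thus $\hat x$ is $\mathcal G$-measurable and

$$\|x_{a\ell+L}(o)-\hat x\|_2\le5\delta.\tag{9}$$

The same argument applies to $x'$.

*Step 3: removing the initial cost.* Let $Z$ consist of two new runs, for $x$ and $x'$, starting at time $a\ell+L$, with length $\ell-L$ and noise $\sqrt\delta$. Apply Lemma A.4 to the code $(Z,Y_{\ge a+1})$ with the following predictions.

- Predict the initial stages of $Z$ by (9). This is allowed because $L\ge1$, so $\mathcal G\subseteq\mathcal H$. By (5), each costs at most $75\delta$.
- The other stages of $Z$ cost at most $C\delta$, by Lemma A.5(ii).
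- Predict the initial stages of $Y_{a+1}$ from the end of $Z$. This costs at most $C\delta\lambda^{2(\ell-L)}/\sigma^2\le C\delta$.
- Predict all remaining stages as in Step 1, at total cost at most $\delta$.

It follows that $K_1(Y_M)\le K_1(Z,Y_{\ge a+1})\le C\delta$.

*Step 4: contraction.* Let $\Delta_t=x_t-x_t'$. For $M\ell\le t<T$, let $g_t$ be the difference of the two corresponding labels in $Y_M$. Then $|g_t|\le6$ and $\|g_t(o)-\Delta_t(o)\|_2\le C\delta$.

Under the product law in the definition of $K_1$, the root weights are independent of the children's labels. They are also independent of each other and centred. Pinsker's inequality therefore gives

$$\mathbb E\Big(\sum_jw_{oj}g_t(j)\Big)^2\le\rho^2\,\mathbb Eg_t(o)^2+C\sqrt\delta.$$

Since $\varphi$ is 1-Lipschitz, we obtain $\mathbb E\Delta_{t+1}(o)^2\le\mu^2\mathbb E\Delta_t(o)^2+C\sqrt\delta$. After $\ell$ steps,

$$\mathbb E\Delta_T(o)^2\le4\mu^{2\ell}+C\sqrt\delta\le C\sqrt\delta.$$

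The last constant does not depend on $\delta$, so we may choose $\delta$ to make this at most $\varepsilon^2$. ∎

For two trajectories $x,x'$, let $D_t(v)$ be the average of $\varphi'$ over the interval between their two arguments of $\varphi$ at $(v,t)$. It is a continuous local function, and $|D_t|\le1$.

**Proposition A.2.** *Suppose that a limit process contains trajectories $(x_t)_{t\le0}$ and $(x'_t)_{t\le0}$ with a common input. Suppose it also contains fields $(\xi_t)_{t\le0}$ with $\mathbb E\xi_t(o)^2\le1$ and*

$$\xi_{t+1}(v)=\tau^{-1}D_t(v)\sum_jw_{vj}\xi_t(vj),\qquad t<0.\tag{10}$$

*Then $\xi_0(o)=0$ almost surely.*

*Proof.* First we show that $D_t$ is a function of the marks. The trajectory started from zero at time $t-T$ is a continuous local function of the marks, so it can be added to the limit process. By Proposition A.1, it converges in $L^2$ to both $x_t$ and $x_t'$ as $T\to\infty$. This proves the claim.

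Write (10) as $\xi_{t+1}=\mathcal L_t\xi_t$, and fix $t<0$. Let $\tilde\xi$ be $\xi$ clipped to $[-R,R]$. For an integer $\ell$, put $t_0=t-\ell$ and $\sigma_k=\sigma(\lambda/\tau)^k$. Define a code with stages $0,\dots,\ell$ by $m_0=\tilde\xi_{t_0}$ and

$$m_k=\mathcal L_{t_0+k-1}y_{k-1}+r_k,\qquad r_k=\tilde\xi_{t_0+k}-\mathcal L_{t_0+k-1}\tilde\xi_{t_0+k-1}.$$

Use the predictions $\hat m_0=0$ and $\hat m_k=\mathcal L_{t_0+k-1}y_{k-1}$. At the root these are $\mathcal H$-measurable, by the first paragraph. Choose the amplitudes $R_k$ successively, large enough for (5) to apply. Lemma A.4 gives

$$K_1(Y)\le\frac3{\sigma^2}+\sum_{k=1}^\ell\frac{3\|r_k(o)\|_2^2}{\sigma_k^2}.$$

By linearity, $\mathbb E[y_k\mid\theta,X]=\tilde\xi_{t_0+k}$. The variance recursion used in Lemma A.5 now gives

$$\mathbb E\big(y_\ell(o)-\tilde\xi_t(o)\big)^2\le\sum_{k=0}^\ell\sigma_{\ell-k}^2(\rho/\tau)^{2k}\le C\sigma_\ell^2.$$

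Choose $\sigma$ large, then $\ell$ so that $\sigma_\ell$ is small, and then $R$ large. Since $\|r_k(o)\|_2\to0$ as $R\to\infty$, we obtain codes with $K_1(Y)\to0$ whose last labels converge to $\xi_t$ in $L^2$.

By Pinsker's inequality, $\theta_o,\xi_t(1),\dots,\xi_t(d)$ are therefore independent. Then (10) gives

$$\mathbb E\xi_{t+1}(o)^2\le(\rho/\tau)^2\,\mathbb E\xi_t(o)^2.$$

This holds for every $t<0$. All these second moments are at most one and $\rho<\tau$, so they vanish. ∎

### A.4 Proofs of main results

**Proof of Lemma 3.1.** By (3), the trajectories started from zero at time $-k$ form a Cauchy sequence as $k\to\infty$. Their limit is a trajectory on $\mathbb Z$, and (3) makes it unique.

Changing only $u_{t-k}$ moves $x_{t-k+1}$ by at most $\|B(u_{t-k}-u'_{t-k})\|$. It therefore moves $x_t$ by at most $C\tau^{k-1}$ times that amount. Change the inputs one at a time, noting that all inputs before time $t-k$ together have an effect of at most $2C\tau^k$. ∎

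**Proof of Theorem 5.1(b).** Take $T$ from Proposition A.1 for $\varepsilon/2$. Suppose that $\mathbb P(T_n(\varepsilon)>T)$ does not tend to zero. Select a typical sequence carrying pairs of trajectories with $\|x_T-x_T'\|>\varepsilon$.

Along a subsequence, the inputs converge and the trajectories define a limit process. Equation (1) passes to the limit, and $\|x_T(o)-x_T'(o)\|_2\ge\varepsilon$ there. This contradicts Proposition A.1. ∎

**Proof of Theorem 5.1(a).** Suppose that (3), with $C=n^\gamma$, fails with probability at least $p_*>0$ for infinitely many $n$. Put $\Gamma=\max\{e,ds/\tau\}$ and $c=\min\{c_0,\gamma/\log\Gamma\}$. Choose $h_0$ large enough for Lemma A.3, and such that $2e^{-h_0}<p_*/2$ and

$$\sum_{h\ge h_0}\Big(e^{2-h}+(\lambda/\tau)^{2\lfloor ch\rfloor}\Big)\le\frac12.\tag{11}$$

Select a typical sequence on which (3) fails and the conclusion of Lemma A.3 holds.

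On each graph, take a violating pair of trajectories, and let $t_n$ be its first time of violation. Since $\|W\|_{\rm op}\le ds$, we have $\Gamma^{t_n}>n^\gamma$, so $t_n\ge c\log n$. Shift time so that $t_n$ becomes $0$. In the shifted time, put

$$\xi_t=\tau^{-t}\frac{x_t-x_t'}{\|x_0-x_0'\|},\qquad-t_n\le t\le0.$$

Because this was the first violation, $\|\xi_t\|\le1=\|\xi_0\|$. Also $\xi_{t+1}=\tau^{-1}D_tW\xi_t$, with $D_t$ the diagonal matrix of averaged slopes. Hence, coordinatewise,

$$|\xi_0|\le\tau^{-L}A^L|\xi_{-L}|\qquad(L\le t_n).\tag{12}$$

For integers $h\ge h_0$, let $S_h=\{i:e^h<|\xi_0(i)|\le e^{h+1}\}$. Then $|S_h|\le e^{-2h}n$, and $S_h$ is empty for $h>\frac12\log n$.

The part of $\xi_0$ on $S_h\cap\mathcal B_h$ has squared norm at most $e^{2h+2}e^{-3h}$. By (12) and Lemma A.3, its part on $S_h\setminus\mathcal B_h$ has squared norm at most $(\lambda/\tau)^{2\lfloor ch\rfloor}$. So (11) gives

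$$\frac1n\sum_i\min\{\xi_0(i)^2,e^{2h_0}\}\ge\frac12.\tag{13}$$

Extend the fields by zero, and the inputs arbitrarily, before time $-t_n$. The fields are tight and $t_n\to\infty$. Along a subsequence, all inputs converge and $(x_t,x_t',\xi_t)_{t\le0}$ defines a limit process satisfying the hypotheses of Proposition A.2. Thus $\xi_0(o)=0$. This contradicts (13), whose integrand is bounded and continuous.

Now let $|w|=s$, and suppose that no constant $C$ works. For every $C$, the failure probability then does not tend to zero. By the diagonal argument, we select a typical sequence of violations with $C\to\infty$, hence $t_n\to\infty$, on which Lemma A.3 holds with $\mathcal B_h=\emptyset$.

Take $c=c_0$ and one fixed large $h_0$, and apply that lemma to $S=\{i:|\xi_0(i)|>e^{h_0}\}$. Together with (12), this gives (13) and the same contradiction. ∎

**Proof of Proposition 5.1.** (a) Use zero input, $x'_0=0$, and i.i.d. symmetric initial values $x_0(i)=\pm\eta$. For fixed $T$, Lemma A.1(i) and bounded dependence show that $\|x_T\|^2$ converges in probability to $a_T$. Here $a_t$ is the second moment of the tree recursion $x_{t+1}=\tanh(\sum_jw_jx_t^{(j)})$, in which the weights and the copies $x_t^{(j)}$ are independent.

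Put $\kappa=d\,\mathbb Ew^4/\rho^4<1$ and $C_2=3/(1-\kappa)$. We have $a_t\le\eta^2\rho^{2t}$ and

$$\mathbb Ex_{t+1}^4\le\mathbb E\Big(\sum_jw_jx_t^{(j)}\Big)^4\le\kappa\rho^4\,\mathbb Ex_t^4+3\rho^4a_t^2.$$

By induction, the right side is at most $C_2\eta^4\rho^{4(t+1)}$. Since $\tanh^2z\ge z^2-z^4$,

$$a_{t+1}\ge\rho^2a_t-C_2\eta^4\rho^{4(t+1)}.$$

Taking $\eta=\varepsilon_0\rho^{-T}$ gives

$$a_T\ge\varepsilon_0^2-\frac{C_2\varepsilon_0^4}{1-\rho^{-2}}\ge\frac{\varepsilon_0^2}2$$

for a small $\varepsilon_0$ independent of $T$. A washout bound valid at one time holds at all later times, because the initial states are arbitrary. Hence $T_n(\varepsilon_0/2)>T$ w.h.p., for every $T$.

(b) With probability at least $1/2$, the permutation $\pi_1$ has a fixed point. Let $i$ be the smallest one. With conditional probability $\mathbb P(w>1)\,\mathbb P(w=0)^{d-1}$, this neuron obeys $x_{t+1}(i)=\tanh(w_{i1}x_t(i))$ under zero input, with $w_{i1}>1$.

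This scalar map has a fixed point $z>0$. The compact convex set $\{x\in[-1,1]^n:x(i)=z\}$ is invariant, so by Brouwer's theorem it contains an equilibrium. Zero is a second equilibrium, so the ESP fails. ∎

**Proof of Corollary 5.1.** In the two cases, $s=\rho/\sqrt d$ and $s=\rho\sqrt{3/d}$, so $\mu=\rho$. The ratios $\mathbb Ew^4/(\mathbb Ew^2)^2$ are $1$ and $9/5$, both less than $d$. Apply Theorem 5.1 and Proposition 5.1(a). ∎
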